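\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal O}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\WP}{$(\eps,\delta)$-\textsc{Winner Prediction}}
\newcommand{\SF}{$(\eps,\delta)$-\textsc{Seat Forecast}}

\title{Optimal One-Round and Two-Round Polls\\ for District-Based Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a district-based election, every district awards one seat by a voting rule $r$, and the candidate with the most seats wins. Suppose that the margin of victory is at least an $\eps$ fraction of the electorate. For plurality, Dey, Kar and Sanyal gave a one-round (non-adaptive) poll that finds the winner with probability $1-\delta$ from $\OO(\frac1{\eps^4}\log\frac1\eps\log\frac1\delta)$ votes. De, Kar and Sanyal recently gave an adaptive algorithm that uses $\widetilde\OO(\frac1{\eps^2}\log\frac m\delta\log\frac1\delta)$ votes for $m$ candidates. We determine the sample complexity up to constant factors for every number of rounds. It is $\Theta(\frac1{\eps^2}\log\frac1\eps\log\frac1\delta)$ for one round and $\Theta(\frac1{\eps^2}\log\frac1\delta)$ for two or more, with any number of candidates and arbitrary known district populations. The upper bounds come from a reduction that works for every rule $r$. If a single district can be predicted to accuracy $\eta$ from $A/\eta^q$ votes, where $q\ge2$, then the overhead for a district-based election falls from $\OO(\frac1{\eps^2})$ to $\OO(\log\frac1\eps)$, and to a constant when $q>2$. Our algorithms also solve a stronger problem, with no assumption on the margin: for every candidate, they output the exact number of seats that it wins in some election differing from the real one in at most an $\eps$ fraction of the votes.
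\end{abstract}

\section{Introduction}

Many legislatures are elected district by district, so a poll of such an election has to predict seats and not only vote shares. Interviews are expensive, and the pollster wants to conduct as few as possible. Time is limited as well. An exit poll, for instance, must be planned before any answer is known, and other surveys can afford only a few waves of fieldwork. How many votes does a pollster need when she has only one or two rounds?

For a single plurality district, rounds do not matter. Bhattacharyya and Dey~\cite{BD} showed that $\Theta(\frac1{\eps^2}\log\frac1\delta)$ uniformly random votes are necessary and sufficient. With many districts, the pollster must choose between breadth and depth. A narrow lead in safe seats calls for a shallow poll of many districts, while a wide lead in marginal seats calls for a deep poll of a few. Dey, Kar and Sanyal~\cite{DKS22}, who introduced the problem, prepare for both cases by polling many districts deeply, which costs about $\eps^{-4}$ votes. In this paper we show that not knowing the right depth costs a factor of $\Theta(\log\frac1\eps)$ in one round, and only a constant factor in two.

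\subsection{Our Contribution}

We study the following problem from~\cite{DKS22}.

\begin{definition}[\WP]
An election has $N$ voters in $k$ districts, each of which uses the rule $r$. Under the promise that its margin of victory is at least $\eps N$, output its winner with probability at least $1-\delta$.
\end{definition}

We solve it through a problem that needs no promise. Call an integer $y$ \emph{$\eps$-attainable} for a candidate $x$ if one can change at most $\eps N$ votes so that $x$ wins exactly $y$ districts.

\begin{definition}[\SF]
Output an integer $\hat f(x)$ for each candidate $x$ so that, with probability at least $1-\delta$, every $\hat f(x)$ is $\eps$-attainable for $x$.
\end{definition}

The changed votes may differ from one candidate to another. All the following bounds hold for both problems. The hidden constants do not depend on $N$, $k$, the district populations, or the number $m$ of candidates.

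\begin{enumerate}
\item For plurality we give a one-round algorithm with sample complexity $\OO(\frac1{\eps^2}\log\frac1\eps\log\frac1\delta)$ [Theorem~\ref{thm:plurality}]. This improves the main theorem of~\cite{DKS22} by a factor of $\eps^{-2}$. We obtain the same improvement for the median rule with known orders [Corollary~\ref{cor:median}].

\item We prove that \emph{every} one-round algorithm needs $\Omega(\frac1{\eps^2}\log\frac1\eps\log\frac1\delta)$ samples, even for two candidates and equal populations [Theorem~\ref{thm:lower}].

\item For plurality we give a two-round algorithm with sample complexity $\OO(\frac1{\eps^2}\log\frac1\delta)$ [Theorem~\ref{thm:two}]. This matches the single-district lower bound, so further rounds do not help.

\item We give a black-box reduction for an arbitrary rule $r$ [Theorem~\ref{thm:general}]. Suppose that, for every $\eta$, a single district can be predicted to accuracy $\eta$ from $A\eta^{-q}$ samples, where $q$ is fixed. In one round we use $\OO(A\eps^{-2}\log\frac1\eps\log\frac1\delta)$ samples if $q=2$, and $\OO(A\eps^{-\max\{q,2\}}\log\frac1\delta)$ samples otherwise. The reduction of~\cite{DKS22} has exponent $q+2$. With a second round, the factor $\log\frac1\eps$ drops to $(\log\min\{m,2+\log\frac1\eps\})^{\OO(1)}$ [Theorem~\ref{thm:twogeneral}].
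\end{enumerate}

Our algorithms use the district populations, which we take to be public, as in~\cite{DKS26}. The algorithm of~\cite{DKS22} does not use them. We have not tried to optimize constants.

\subsection{Related Work}

The closest work is that of De, Kar and Sanyal~\cite{DKS26}. Their adaptive algorithm for plurality makes $\widetilde\OO(\frac1{\eps^2}\log\frac m\delta\log\frac1\delta)$ queries, where $\widetilde\OO$ hides factors polylogarithmic in $\frac1\eps$ and $\log\frac1\delta$. The exponent $2$ for plurality is therefore due to them. Their algorithm does not need to be told $\eps$, a variant that we do not treat. We share two ideas with them: trading the number of districts against the depth of polling over dyadic scales, and grouping districts by population. They certify that particular districts are safe for a candidate, and they suggest rules other than plurality as a direction for research. A black-box predictor provides no such certificates, so we work with the disagreements between predictions of different accuracies. The $\Omega(\frac1{\eps^4}\log\frac1\delta)$ lower bound of~\cite{DKS22} concerns algorithms that poll all sampled districts to one depth and return the most frequent local winner. It does not apply to ours.

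Spreading work over dyadic scales is known in property testing as Levin's work investment strategy; see Goldreich~\cite{Gol}. Our telescoping estimator is an instance of multilevel Monte Carlo~\cite{Hei,Gil}. Keeping an answer for as long as it remains plausible, as we do in Section~\ref{sec:labels}, is similar in spirit to the sticky rule of Degenne and Koolen~\cite{DK}. A two-candidate election resembles a population of coins with unknown biases. Estimation problems for such populations were studied by Lee and Valiant~\cite{LV} and by Wang et al.~\cite{WBHJT}. Like the lower bounds in~\cite{WBHJT}, ours follows the divergence between two mixtures as the sampling depth varies, and it uses the standard device of matching moments.

\section{Preliminaries}

An election $E$ has a set $C$ of $m\ge2$ candidates and $k$ districts with known populations $n_1,\dots,n_k$, whose sum is $N$. Each district elects one candidate by the rule $r$. We assume that $r$ is \emph{onto}: in every district, every candidate wins under some profile of votes. Let $f(x)$ be the number of districts, or \emph{seats}, won by $x$. The winner of $E$ maximizes $f$. Ties in $f$, and ties under the plurality rule, are broken by a fixed priority order on $C$. The \emph{margin of victory} $\mathrm{MOV}(E)$ is the least number of votes that must be changed to obtain a different winner. Throughout, $0<\eps\le\frac12$ and $0<\delta\le\frac14$.

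To take a sample, an algorithm names a district and receives a uniformly random vote from it. In each \emph{round}, all samples are requested before any of them is seen. Our upper bounds limit the number of samples in every execution.

An \emph{$\eta$-predictor} for $r$ is given the population $n$ of a district and a fixed number of samples from it. With probability at least $\frac23$, it returns a candidate who wins the district after some change of at most $\eta n$ votes. Let $\chi_r(\eta)$ be a number of samples that suffices for all $n$. In the notation of~\cite{DKS22}, this is $\chi_r(m,\eta,\frac13)$.

\begin{lemma}\label{lem:reduction}
\begin{enumerate}
\item[(a)] Suppose that $\mathrm{MOV}(E)\ge\eps N$ and that $\hat f(x)$ is $\frac\eps3$-attainable for every $x$. Then the maximizer of $\hat f$, with ties broken by priority, is the winner of $E$.
\item[(b)] An algorithm for $(\eps,\frac1{10})$-\textsc{Seat Forecast} yields one for \SF{} with the same number of rounds and $\OO(\log\frac1\delta)$ times as many samples.
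\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $w$ be the winner and let $x\ne w$. Let $E_w$ and $E_x$ be elections that witness the attainability of $\hat f(w)$ and $\hat f(x)$. Form $E'$ by using the votes of $E_x$ in the districts that $x$ wins in $E_x$, and the votes of $E_w$ elsewhere. Then $E'$ differs from $E$ in fewer than $\eps N$ votes, so $w$ wins $E'$. The seat counts $f'$ of $E'$ satisfy $\hat f(w)\ge f'(w)\ge f'(x)\ge\hat f(x)$. If equality holds throughout, then $w$ has priority over $x$.

(b) The values attainable for $x$ form an interval of integers. Indeed, if we restore the districts of a witness one at a time, the seat count of $x$ returns to $f(x)$ in steps of at most one. Run an odd number $\OO(\log\frac1\delta)$ of independent copies in parallel and return the median forecast for each candidate. By the Chernoff bound, more than half of the copies succeed with probability at least $1-\delta$. In that case each median lies in its interval.
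\end{proof}

We use two concentration bounds.

\begin{theorem}[Relative approximations~\cite{LLS,HS}]\label{thm:vc}
There is an absolute constant $c_0$ with the following property. Let $\mathcal R$ be a family of events of VC dimension at most $d$, where $d\ge1$, in a finite probability space. Let $0<\rho\le1$ and $0<\kappa,\beta<1$. Draw at least $\frac{c_0}{\kappa^2\rho}(d\ln\frac e\rho+\ln\frac1\beta)$ independent samples. With probability at least $1-\beta$, the empirical frequencies satisfy
\[
|\widehat{\Pr}(R)-\Pr(R)|\le\kappa\max\{\Pr(R),\rho\}\qquad\text{for all }R\in\mathcal R.
\]
\end{theorem}

A family of pairwise disjoint events has VC dimension at most one, and so does a nested family.

\begin{theorem}[Bernstein's inequality; see~\cite{BLM}]\label{thm:bernstein}
Let $X$ be a sum of independent random variables, each within $B$ of its mean. Then $\Pr(|X-\Ex X|\ge1)\le2\exp\bigl(-1/(2\operatorname{Var}X+\frac23B)\bigr)$.
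\end{theorem}

\section{Winner Prediction for an Arbitrary Rule}

Put $L=\lceil\log_2(1400/\eps)\rceil$ and $\eta_h=2^{h-L}$. We call $h$ a \emph{level}. Level $0$ is the most accurate, with $\eta_0\le\eps/1400$, and $\eta_L=1$. Our algorithm will run the $\eta_h$-predictor $\OO(4^h)$ times for each $h\in\{0,\dots,L\}$.

Let $t_j(x)$ be $1$ if $x$ wins district $j$, and $0$ otherwise. Let $\mu_j(x)$ be the least fraction of the votes of district $j$ that must be changed to flip $t_j(x)$. Since $r$ is onto, $\mu_j(x)\le1$.

\subsection{Labelling a single district}\label{sec:labels}

We first reduce the error of the predictor in such a way that the answer rarely changes as more work is done. This has to hold even in districts where several answers are legitimate.

Fix a district $j$ and a level $h\le L$. Let $p(x)$ be the probability that the $\eta_h$-predictor returns $x$ in this district. In \emph{stage} $b=0,1,2,\dots$ we make $\OO((b+1)^5)$ fresh runs of the predictor, and we let $\hat p_b(x)$ be the fraction of them that return $x$. By Theorem~\ref{thm:vc} with $\rho=1$, we can fix the number of runs so that
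\begin{equation}\label{eq:stage}
\Pr\Bigl(\max_x|\hat p_b(x)-p(x)|>\frac1{40(b+2)^2}\Bigr)\le\frac{4^{-b}}2 .
\end{equation}
Put $\gamma_b=\frac b{20(b+1)}$, and define the \emph{label} $z^h_b\in\{0,1\}^C$ by
\[
z_b^h(x)=\begin{cases}
1&\text{if }\hat p_b(x)\ge0.6+\gamma_b,\\
0&\text{if }\hat p_b(x)<0.6-\gamma_b,\\
z^h_{b-1}(x)&\text{otherwise.}
\end{cases}
\]
The third case cannot occur when $b=0$. Computing $z^h_0,\dots,z^h_b$ takes a predetermined number $\OO((b+1)^6)$ of runs. The bit $z^h_b(x)$ depends only on which of the runs return $x$.

\begin{lemma}\label{lem:labels}
Every label has at most one nonzero entry. Almost surely, the sequence $z_0^h,z_1^h,\dots$ is eventually equal to a vector $z^h$, and the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-4^{-b}$, we have $z^h_b=z^h_{b+1}=\dots=z^h$.
\item[(b)] Almost surely, $z^h(x)\ne t_j(x)$ implies $\mu_j(x)\le\eta_h$.
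\end{enumerate}
\end{lemma}
\begin{proof}
If $z_b^h(x)=1$, then $\hat p_b(x)\ge0.6-\gamma_b>\frac12$. This gives the first claim. If $z^h_b(x)=0$, then $\hat p_b(x)<0.6+\gamma_b$. Hence $z^h_{b+1}(x)\ne z^h_b(x)$ implies
\[
|\hat p_{b+1}(x)-\hat p_b(x)|>\gamma_{b+1}-\gamma_b\ge\frac1{20(b+2)^2},
\]
so the event in~\eqref{eq:stage} occurs at stage $b$ or at stage $b+1$. The probability of any change after stage $b$ is therefore at most $\sum_{b'\ge b}4^{-b'}/2\le4^{-b}$. This proves convergence and (a).

For (b), suppose that $\mu_j(x)>\eta_h$. If $t_j(x)=1$, then $x$ is the only correct output of the predictor, so $p(x)\ge\frac23$. If $t_j(x)=0$, then $x$ is an incorrect output, so $p(x)\le\frac13$. By~\eqref{eq:stage} and the Borel--Cantelli lemma, $\hat p_b(x)\to p(x)$ almost surely. All thresholds lie in $[0.55,0.65]$, so $z^h(x)=t_j(x)$.
\end{proof}

\subsection{Algorithm with one round}

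Let $s_j$ be the least nonnegative integer with $n_j\le2^{s_j+1}N/k$. Put $S=\sum_j2^{s_j}$ and $\pi_j=2^{s_j}/S$. Let $J$ be a district drawn from $\pi$, and write $s=s_J$. Since $2^{s_j}\le1+n_jk/N$, we have $S\le2k$. Also, at least half of the districts have $s_j=0$. Consequently
\begin{equation}\label{eq:pi}
n_j\le4N\pi_j\qquad\text{and}\qquad\Pr(s=0)\ge\tfrac14 .
\end{equation}
Given $J$, generate its limit labels $z^0,\dots,z^L$ independently. Add an artificial last level by setting $z^{L+1}(x)=1-z^L(x)$ for all $x$. Lemma~\ref{lem:labels}(b) holds trivially at this level, because $\eta_{L+1}>1$.

Fix a candidate $x$ and omit it from the notation, so that each $z^h$ is now a bit. Write $t=t_J(x)$ and $\mu=\mu_J(x)$. For $0\le h\le L$, let $U_h=\Pr(z^h=1)$. For $0\le i\le L+1$, let
\begin{align*}
K_i^+&=\sum_{h=1}^i2^h\Pr(s\le i-h,\ z^{h-1}=0,\ z^h=1),\\
K_i^-&=\sum_{h=1}^i2^h\Pr(s\le i-h,\ z^{h-1}=1,\ z^h=0),
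\end{align*}
and $K_i=K_i^++K_i^-$. For $0\le i\le L$ and a sign $\sigma\in\{+,-\}$, which we identify with $\pm1$, let
\[
G_i^\sigma=K_{i+1}^\sigma+2K_i^{-\sigma}-2K_i^\sigma .
\]
Note that $G_i^++G_i^-=K_{i+1}$.

The idea is as follows. At \emph{scale} $i$ we count seats by reading district $j$ at level $i-s_j$. Within our budget, this count can be estimated up to $\OO(2^{-i}k)$ seats. As long as $K_i$ is bounded, the count is realized by changing few votes. Once $K_{i+1}$ is large, the disagreements between levels reveal $\Omega(2^{-i}k)$ districts that are cheap to flip, and $G_i^\pm$ tells us in which direction. At the scale where both things happen, we shift the estimate in that direction, and the cheap districts absorb the sampling error.

The algorithm uses the parameters
\[
\rho_h=\frac{2^{-h}}{(h+1)^2},\qquad l_{h,b}=2000\,(b+1)\,4^h\,2^{-b},
\]
and two absolute integer constants $c_1$ and $b_0$, which are fixed in the proof of Lemma~\ref{lem:pilot}. All draws of districts and all runs of predictors are independent, even when a district is drawn more than once.

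\begin{algorithm}[H]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\State \emph{Pilot sample.} For each $0\le h\le L+1$, draw $c_12^h(h+1)^3$ districts from $\pi$. In each of them obtain $z^{h-1}$ and $z^h$ (only $z^0$ if $h=0$), using labels of stage $h+b_0$ in place of the limit labels.
\State \emph{Main sample.} For each $0\le b\le h\le L$, draw a list $D_{h,b}$ of $l_{h,b}$ districts from $\pi$. In each of them compute $z_0^h,\dots,z_b^h$.
\For{each candidate $x$}
\State Form $\hat U_h,\hat K_i^\pm,\hat K_i,\hat G_i^\pm$ by replacing each probability indexed by $h$ with its frequency in the $h$-th pilot sample.
\State Let $i=i_x$ be the least $i\in\{0,\dots,L\}$ with $\hat K_{i+1}>150$, or $L$ if there is none.
\State Let $\sigma$ be a sign with $\hat G_i^\sigma\ge\hat K_{i+1}/2$.
\State Let $a=a_x$ be the least $h\in\{0,\dots,L\}$ with $\hat U_h\ge\rho_h$, or $\infty$ if there is none.
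\State With $\Delta^h_a=z^h_a(x)$ and $\Delta^h_b=z^h_b(x)-z^h_{b-1}(x)$ for $b>a$, compute
\[
\hat M=\sum_{h=a}^{i}\ \sum_{b=a}^h\ \frac{2^h}{l_{h,b}}\sum_{j\in D_{h,b}}\one\{s_j=i-h\}\,\Delta_b^h ,
\]
where $\Delta_b^h$ is evaluated on the labels of the entry $j$. An empty sum is $0$.
\State Output as $\hat f(x)$ an integer nearest to $S2^{-i}(\hat M+5\sigma)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg:main} uses one round. It runs the $\eta_h$-predictor $\OO(2^h(h+1)^9)$ times for the pilot sample and $\OO(4^h)$ times for the main sample.
\end{lemma}
\begin{proof}
No request in Steps 1 and 2 depends on a vote. A label of stage $b$ costs $\OO((b+1)^6)$ runs, which gives the first count. The second follows from $\sum_bl_{h,b}(b+1)^6=\OO(4^h)$.
\end{proof}

For $0\le i\le L$, define the bit $u=z^{i-s}$ if $s\le i$, and $u=t$ otherwise. The quantity that $\hat M$ estimates is
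\begin{equation}\label{eq:M}
M_i=\Ex[2^{i-s}u]=\sum_{h=0}^i2^h\Pr(s=i-h,\ z^h=1)+\Ex\bigl[2^{i-s}t\,\one\{s>i\}\bigr].
\end{equation}
We first show that there is room for error on one side of $M_i$.

\begin{lemma}\label{lem:room}
Suppose that $K_i\le152$ and $G_i^\sigma\ge60$. Then for every $\lambda\in[0,10]$, any integer nearest to $S2^{-i}(M_i+\sigma\lambda)$ is $\eps$-attainable for $x$.
\end{lemma}
\begin{proof}
\textbf{The cost of $u$.} Suppose that $u\ne t$, and let $h\le i-s$ be the first level with $z^h\ne t$. Then $\mu\le2^h\eta_0$ by Lemma~\ref{lem:labels}(b), and either $h=0$ or $z^h\ne z^{h-1}$. Therefore
\begin{equation}\label{eq:costu}
\Ex\bigl[\mu|u-t|\bigr]\le\eta_0\,\Ex\Bigl[1+\sum_{h=1}^{i-s}2^h|z^h-z^{h-1}|\Bigr]=\eta_0(1+K_i).
\end{equation}

\textbf{Cheap districts.} Let $\sigma=+$; for $\sigma=-$, exchange the roles of $0$ and $1$ in this step. Let $W$ be the event that $s\le i$, that $u=0$, and that the sequence $z^0,\dots,z^{i-s+1}$ is not constant. On $W$ some term of this sequence differs from $t$, so
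\begin{equation}\label{eq:cheap}
\mu\le2\eta_0\,2^{i-s}\qquad\text{on }W.
\end{equation}
We claim that $\Ex[2^{i-s}\one_W]\ge G_i^+/6\ge10$. Consider an outcome with $d=i-s\ge0$. Say that level $h$ is a \emph{rise} if $(z^{h-1},z^h)=(0,1)$, and a \emph{fall} if $(z^{h-1},z^h)=(1,0)$. Then $G_i^+$ is the expectation of
\[
Y=2^{d+1}\one\{d+1\text{ is a rise}\}+2\sum_{\text{falls }h\le d}2^h-\sum_{\text{rises }h\le d}2^h,
\]
where $Y=0$ if $s>i$. If $z^d=1$, then $d+1$ is not a rise. Moreover, rises and falls alternate, so each fall $h\le d$ is followed by its own rise in $\{h+1,\dots,d\}$. Hence $Y\le0$. If the sequence $z^0,\dots,z^{d+1}$ is constant, then $Y=0$. In the remaining case $W$ holds, and $Y\le2^{d+1}+2\cdot2^{d+1}=6\cdot2^d$. This proves the claim.

\textbf{A fractional outcome.} Obtain $u'$ from $u$ by flipping it, on the event $W$, with probability $\lambda/\Ex[2^{i-s}\one_W]$. Then $\Ex[2^{i-s}u']=M_i+\sigma\lambda$. By~\eqref{eq:costu} and~\eqref{eq:cheap},
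\[
\Ex\bigl[\mu|u'-t|\bigr]\le\eta_0(1+K_i+2\lambda)\le173\eta_0 .
\]
Let $y_j=\Ex[u'\mid J=j]\in[0,1]$. Using $\pi_j=2^{s_j}/S$ and~\eqref{eq:pi}, we get
\[
\sum_jy_j=S2^{-i}(M_i+\sigma\lambda),\qquad\sum_j|y_j-t_j|\,\mu_jn_j\le692\,\eta_0N\le\frac{\eps N}2 .
\]

\textbf{Rounding.} Let $f(x)+q$ be an integer nearest to $\sum_jy_j$; it lies in $[0,k]$. If $q=0$, there is nothing to prove. Suppose that $q\ge1$, the case $q\le-1$ being symmetric. Let $e_1\le e_2\le\cdots$ be the numbers $\mu_jn_j$ of the districts with $t_j=0$. The values $y_j$ of these districts lie in $[0,1]$ and sum to at least $q-\frac12$. Hence $e_1+\dots+e_{q-1}+\frac12e_q\le\eps N/2$. Flipping the $q$ cheapest of these districts changes $e_1+\dots+e_q\le\eps N$ votes and gives $x$ exactly $f(x)+q$ seats.
\end{proof}

Next we show that the pilot sample finds a suitable scale and sign for all candidates at once.

\begin{lemma}\label{lem:pilot}
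With probability at least $0.97$, the values $i,\sigma,a$ chosen for every candidate satisfy $K_i\le152$, $G_i^\sigma\ge60$, and $U_h\le1.03\rho_h$ for all $h\le L$ with $h<a$.
\end{lemma}
\begin{proof}
Suppose first that the pilot sample sees the limit labels. The events whose frequencies are taken in its $h$-th part are $\{z^h(x)=1\}$ and $\{s\le d,\ z^{h-1}(x)=\xi,\ z^h(x)=1-\xi\}$, where $x\in C$, $d\ge0$ and $\xi\in\{0,1\}$. The events $\{s\le d\}$ are nested. For a fixed level, the events $\{z^h(x)=1\}$ are pairwise disjoint, or have pairwise disjoint complements if $h=L+1$. The whole family thus cuts $\OO(q^3)$ subsets out of any $q$ points, and its VC dimension is bounded by an absolute constant. Apply Theorem~\ref{thm:vc} with $\rho=\rho_h$, $\kappa=\frac1{100}$ and $\beta=2^{-h}/100$. If $c_1$ is large enough, then with probability at least $0.98$,
\begin{equation}\label{eq:pilot}
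|\widehat\Pr(R)-\Pr(R)|\le\frac{\Pr(R)+\rho_h}{100}\qquad\text{for every $h$ and every such event $R$.}
\end{equation}
By Lemma~\ref{lem:labels}(a), the probability that any label actually used differs from its limit is at most $\sum_h2c_12^h(h+1)^34^{-h-b_0}$. This is below $0.01$ if $b_0$ is large enough. So~\eqref{eq:pilot} holds for the actual frequencies with probability at least $0.97$. Assume that it does.

If $h<a$, then $\hat U_h<\rho_h$, and so $U_h\le1.03\rho_h$. Since $\sum_{h\ge1}2^h\rho_h<1$, we also have
\[
|\hat K_q^\pm-K_q^\pm|\le\frac{K_q^\pm+1}{100}\qquad(0\le q\le L+1).
\]
The artificial level gives $K_{L+1}\ge2^{L+1}\Pr(s=0)\ge700$, so $\hat K_{L+1}>150$. As $\hat K_0=0$, the chosen scale satisfies $\hat K_i\le150<\hat K_{i+1}$. It follows that $K_i\le152$ and $K_{i+1}\le1.02\hat K_{i+1}$. Finally,
\[
|\hat G_i^\sigma-G_i^\sigma|\le\frac{3K_{i+1}+5}{100}\le\frac{\hat K_{i+1}}{10},
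\]
and therefore $G_i^\sigma\ge0.4\hat K_{i+1}\ge60$.
\end{proof}

It remains to control the main sample without a factor $\log m$. This is the purpose of $a_x$. For every outcome of the pilot sample we have $\sum_x\hat U_h(x)\le1$, and hence
\begin{equation}\label{eq:count}
|\{x:a_x=a\}|\le2^a(a+1)^2\qquad(0\le a\le L).
\end{equation}
Thus few candidates have a small $a_x$. The next proof shows that the others have estimates of small variance.

\begin{lemma}\label{lem:main}
Fix an outcome of the pilot sample for which the conclusion of Lemma~\ref{lem:pilot} holds. With probability at least $0.99$, we have $|\hat M-M_i|\le5$ for every candidate.
\end{lemma}
\begin{proof}
Fix a candidate. The sum over $b$ telescopes in expectation, so
\[
\Ex\hat M=\sum_{h=a}^i2^h\Pr(s=i-h,\ z_h^h=1).
\]
Compare this with~\eqref{eq:M}. The last term of~\eqref{eq:M} is at most $1$. The terms with $h<a$ contribute at most $1.03\sum_h2^h\rho_h\le2$. By Lemma~\ref{lem:labels}(a), replacing $z^h$ with $z_h^h$ changes the remaining terms by at most $\sum_h2^h4^{-h}\Pr(s=i-h)\le1$. Thus $|\Ex\hat M-M_i|\le4$. If $a>i$, then $\hat M=0$ and we are done. So let $a\le i$.

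The estimate $\hat M$ is a sum of independent terms, each of absolute value at most
\[
\frac{2^h}{l_{h,b}}=\frac{2^{b-h}}{2000(b+1)}\le\theta,\qquad\text{where }\theta=\frac1{2000(a+1)}.
\]
Its variance is at most
\[
\sum_{h=a}^i\sum_{b=a}^h\frac{4^h}{l_{h,b}}\Pr(s=i-h,\ \Delta_b^h\ne0)\le\theta\sum_{h=a}^i\sum_{b=a}^h2^b\Pr(s=i-h,\ \Delta^h_b\ne0).
\]
For $b>a$, Lemma~\ref{lem:labels}(a) gives $\Pr(\Delta_b^h\ne0\mid J)\le4^{1-b}$. These terms contribute at most $\sum_{b\ge1}2^b4^{1-b}=4$ to the last double sum. The terms with $b=a$ contribute at most $2^a(V+4^{-a})$, where
\[
V=\Pr(s\le i-a,\ z^{i-s}=1).
\]
If $a=0$, then $2^aV\le1$. If $a\ge1$, then on the event defining $V$, either $z^{a-1}=1$ or some level in $\{a,\dots,i-s\}$ is a rise. Hence $V\le U_{a-1}+2^{-a}K_i$, which gives $2^aV\le3+152$. Altogether $\operatorname{Var}\hat M\le160\theta$.

Theorem~\ref{thm:bernstein} with $B=2\theta$ now yields $\Pr(|\hat M-\Ex\hat M|\ge1)\le2e^{-6(a+1)}$. By~\eqref{eq:count}, the probability that this happens for some candidate is at most $\sum_{a\ge0}2^a(a+1)^2\cdot2e^{-6(a+1)}<0.01$.
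\end{proof}

\begin{lemma}\label{lem:correct}
With probability at least $0.96$, all forecasts of Algorithm~\ref{alg:main} are $\eps$-attainable.
\end{lemma}
\begin{proof}
With this probability the conclusions of Lemmas~\ref{lem:pilot} and~\ref{lem:main} both hold. Then, for every candidate, $\hat M+5\sigma=M_i+\sigma\lambda$ with $\lambda\in[0,10]$, and Lemma~\ref{lem:room} applies.
\end{proof}

Since $4^h=4^L\eta_h^2$ and $4^L=\OO(\eps^{-2})$, Lemmas~\ref{lem:reduction}, \ref{lem:cost} and~\ref{lem:correct} together give our general result.

\begin{theorem}\label{thm:general}
For every onto voting rule $r$, there is a one-round algorithm for \SF{} with sample complexity
\[
\OO\Bigl(\frac1{\eps^2}\log\frac1\delta\cdot\sum_{l=0}^L4^{-l}\chi_r(2^{-l})\Bigr),\qquad L=\Bigl\lceil\log_2\frac{1400}\eps\Bigr\rceil .
\]
The same bound, with $\eps/3$ in place of $\eps$, holds for \WP.
\end{theorem}

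If $\chi_r(\eta)\le A\eta^{-q}$ for a fixed $q$, the sum is $\OO(A)$ for $q<2$, it is $\OO(A\log\frac1\eps)$ for $q=2$, and it is $\OO(A\eps^{2-q})$ for $q>2$. The proof also allows different districts to use different rules, provided that $\chi_r$ bounds the cost of all their predictors.

\section{Winner Prediction for Plurality}

\subsection{Algorithm with one round}

A predictor with $\OO(\eta^{-2})$ samples follows from the vote-share estimates of~\cite{BD}. We give a version that reads its votes in two batches, because we will need this in Section~\ref{sec:two}. Let $\psi(v)=v\ln(e/v)$ for $0<v\le1$, with $\psi(0)=0$ and $\psi(v)=1$ for $v>1$. This function is nondecreasing and concave, and hence subadditive. Below, $c_2$ is a sufficiently large absolute constant.

\begin{algorithm}[H]
\caption{(for one district of $n$ voters and $0<\eta\le1$)}\label{alg:pred}
\begin{algorithmic}[1]
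\State Read a first batch of $\lceil10/\eta\rceil$ votes, with empirical vote shares $\hat v(x)$.
\State Let $T=\{x:\hat v(x)\ge\max_y\hat v(y)-2\sqrt\eta\}$ and $v^*=\min\{1,\max_y\hat v(y)+\sqrt\eta\}$.
\State Read a second batch of $\lceil c_2\psi(v^*)/\eta^2\rceil$ votes. Estimate the number of votes of each candidate by multiplying its share of this batch by $n$ and rounding to a nearest integer.
\State Return the member of $T$ with the largest estimate, breaking ties by priority.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pred}
Algorithm~\ref{alg:pred} is an $\eta$-predictor for plurality with $\OO(\eta^{-2})$ samples.
\end{lemma}
\begin{proof}
As $\psi\le1$, we may draw $\OO(\eta^{-2})$ votes in advance and ignore those not read. Let $v(x)$ be the true vote shares. Since $\Ex\sum_x(\hat v(x)-v(x))^2\le\eta/10$, with probability at least $0.9$ all first-batch shares are within $\sqrt\eta$ of the truth. In that case $T$ contains the true winner, and $v^*\ge\max_xv(x)$. Apply Theorem~\ref{thm:vc} with $\rho=v^*$, $\kappa=\eta/(8v^*)\le\frac18$ and $\beta=0.1$. With conditional probability at least $0.9$, all second-batch shares are within $\eta/8$ of the truth.

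Assume that both events hold. Rounding an estimate of an integer at most doubles its error, so the largest error of the rounded estimates is an integer $d\le\eta n/4$. If $d=0$, the true winner is returned. Otherwise the returned candidate trails the true winner by at most $2d$ votes, and it wins after at most $2d+1\le\eta n$ votes are moved to it.
\end{proof}

Theorem~\ref{thm:general} and Lemma~\ref{lem:pred} give the following.

\begin{theorem}\label{thm:plurality}
For the plurality rule, \SF{} and \WP{} have one-round algorithms with sample complexity $\OO(\frac1{\eps^2}\log\frac1\eps\log\frac1\delta)$.
\end{theorem}

\subsection{Optimality}

We now prove that Theorem~\ref{thm:plurality} is tight. We construct $\Omega(\log\frac1\eps)$ pairs of random elections, each of which can be told apart efficiently only at its own depth of polling.

\begin{theorem}\label{thm:lower}
Let $\eps\le2^{-10}$ and $\delta\le\frac14$, and let $k$ and $n$ be sufficiently large in terms of $\eps$ and $\delta$. Consider plurality elections with two candidates and $k$ districts of $n$ voters each. Every one-round algorithm for \WP{} uses $\Omega(\frac1{\eps^2}\log\frac1\eps\log\frac1\delta)$ samples in expectation, even if it may choose the individual voters to be polled.
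\end{theorem}
\begin{proof}
\textbf{The elections.} Call the candidates $+1$ and $-1$. Let $\mathcal T$ be the set of powers of two in $[128\eps,\frac14]$, so that $|\mathcal T|=\Omega(\log\frac1\eps)$. For $\tau\in\mathcal T$, put $\alpha=8\eps/\tau\le\frac1{16}$. In the random election $E_\tau^\pm$, each district independently draws a bias $\theta$ from the distribution
\[
\begin{array}{c|cccc}
\theta&-2\tau&-\tau&\tau&2\tau\\\hline
\text{probability}&\frac14\pm\alpha&\frac14\mp2\alpha&\frac14\pm2\alpha&\frac14\mp\alpha
\end{array}
\]
Its votes are then independent signs with mean $\theta$.

In $E_\tau^+$ the bias is positive with probability $\frac12+\alpha$. By the law of large numbers, for large $n$ and $k$ the following holds with probability at least $1-\frac\delta2$: candidate $+1$ leads by at least $\tau n/2$ votes in at least $(\frac12+\frac\alpha2)k$ districts. To change the winner, one must then flip at least $\alpha k/2$ of these districts, at a cost of at least $\tau n/4$ votes each. The margin of victory is thus at least $\alpha\tau N/8=\eps N$. The same holds for candidate $-1$ in $E_\tau^-$.

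A correct algorithm therefore distinguishes $E_\tau^+$ from $E_\tau^-$ with error at most $\delta'=\frac32\delta\le\frac38$ on either side. Let $\mathrm{KL}_\tau$ be the Kullback--Leibler divergence between its two views, where a view consists of its random choices and the votes it sees. By the data processing inequality,
\begin{equation}\label{eq:kl}
\mathrm{KL}_\tau\ge(1-2\delta')\ln\frac{1-\delta'}{\delta'}=\Omega\Bigl(\log\frac1\delta\Bigr).
\end{equation}

\textbf{One district.} Suppose that $q\ge1$ distinct voters of a district are polled. Let $P_\theta$ be the law of their votes given the bias $\theta$. Their law in $E^\pm_\tau$ is $P^\pm=\bar P\pm\alpha H$, where
\[
\bar P=\tfrac14(P_{-2\tau}+P_{-\tau}+P_\tau+P_{2\tau}),\qquad H=P_{-2\tau}-2P_{-\tau}+2P_\tau-P_{2\tau}.
\]
Let $I_\tau(q)=\mathrm{KL}(P^+\|P^-)$. We have $P^-\ge\bar P/2$, so the bound by the chi-square divergence gives
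\[
I_\tau(q)\le8\alpha^2\sum_{y\in\{\pm1\}^q}\frac{H(y)^2}{\bar P(y)} .
\]
Since $|H|\le8\bar P$, this is always $\OO(\alpha^2)$. Now suppose that $q\tau^2\le1$. As $\tau\le\frac14$,
\[
\bar P\ge\tfrac12\sqrt{P_\tau P_{-\tau}}=\tfrac12(1-\tau^2)^{q/2}P_0\ge\tfrac14P_0 .
\]
Expand $P_\theta(y)/P_0(y)=\prod_l(1+\theta y_l)$ into multilinear monomials, which are orthonormal under $P_0$. In $H/P_0$, a monomial of degree $d$ has coefficient $0$ if $d$ is even, and $4\tau^d-2(2\tau)^d$ if $d$ is odd. This vanishes for $d=1$, and its absolute value is at most $2(2\tau)^d$. Hence
\[
\sum_y\frac{H(y)^2}{P_0(y)}\le4\sum_{d\ge3}\binom qd(2\tau)^{2d}\le4\sum_{d\ge3}\frac{(4q\tau^2)^d}{d!}=\OO\bigl((q\tau^2)^3\bigr).
\]
Substituting $\alpha=8\eps/\tau$ in the two bounds, we obtain
\[
I_\tau(q)=\OO\bigl(\eps^2q\cdot\min\{(q\tau^2)^{-1},(q\tau^2)^2\}\bigr).
\]
As $\tau$ ranges over powers of two, these minima sum to $\OO(1)$. Thus $\sum_{\tau\in\mathcal T}I_\tau(q)=\OO(\eps^2q)$ for every $q$.

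\textbf{All districts.} Let $q_j$ be the number of distinct voters polled in district $j$, and put $I_\tau(0)=0$. Because there is only one round, the $q_j$ depend only on the random choices of the algorithm. The districts are independent, so $\mathrm{KL}_\tau=\Ex\sum_jI_\tau(q_j)$, with the same distribution of $(q_j)$ for every $\tau$. Therefore
\[
\sum_{\tau\in\mathcal T}\mathrm{KL}_\tau=\OO\Bigl(\eps^2\,\Ex\sum_jq_j\Bigr).
\]
By~\eqref{eq:kl}, the left side is $\Omega(\log\frac1\eps\log\frac1\delta)$.
\end{proof}

By Lemma~\ref{lem:reduction}(a), the bound also holds for \SF{} when $\eps$ is small enough.

\subsection{Algorithm with two rounds}\label{sec:two}

Once the pilot sample is known, much of the main sample is unnecessary. An entry $j$ of $D_{h,b}$ affects only the forecasts of the candidates in
\[
X_{j,h,b}=\{x:\ i_x=h+s_j,\ a_x\le b\}.
\]
For fixed $j$ and $b$, these sets are disjoint as $h$ varies. By~\eqref{eq:count},
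\begin{equation}\label{eq:mb}
\sum_h|X_{j,h,b}|\le m_b,\qquad\text{where }m_b=2^{b+1}(b+1)^2 .
\end{equation}
With many candidates, every level may still be needed by someone. However, we can charge the work at each level to the vote shares of the candidates who need it. We execute Algorithm~\ref{alg:main}, with Algorithm~\ref{alg:pred} as its predictor, as follows.

\begin{algorithm}[H]
\caption{}\label{alg:two}
\begin{algorithmic}[1]
\State \emph{Round 1.} Collect the whole pilot sample. Draw the lists $D_{h,b}$, and collect only the first batch of each predictor run in the main sample.
\State Compute all $i_x$ and $a_x$, and the set $T$ and the number $v^*$ of each of these runs.
\State \emph{Round 2.} For each run that belongs to an entry $j$ of $D_{h,b}$, collect the second batch if $T\cap X_{j,h,b}\ne\emptyset$. Otherwise record that the run returns no member of $X_{j,h,b}$.
\State Compute the forecasts as in Algorithm~\ref{alg:main}.
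\end{algorithmic}
\end{algorithm}

A run always returns a member of its set $T$, and $z_b^h(x)$ depends only on which runs return $x$. So Algorithm~\ref{alg:two} has exactly the same output distribution as Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:twocost}
Algorithm~\ref{alg:two} uses $\OO(\eps^{-2})$ samples in Round 1, and $\OO(\eps^{-2})$ samples in expectation in Round 2.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cost}, Round 1 costs
\[
\sum_{h=0}^L\OO\bigl(2^h(h+1)^9\eta_h^{-2}+4^h\eta_h^{-1}\bigr)=\OO(4^L).
\]
For Round 2, condition on the pilot sample, which fixes the sets $X_{j,h,b}$ and is independent of the main sample. Let $v_j(x)$ be the vote shares in district $j$. Consider one run for an entry $j$ of $D_{h,b}$, and write $X=X_{j,h,b}$. If $x\in T$, then $v^*\le\hat v(x)+3\sqrt{\eta_h}$. Since $\psi$ is nondecreasing and subadditive,
\[
\psi(v^*)\,\one\{T\cap X\ne\emptyset\}\le3\psi(\sqrt{\eta_h})+\sum_{x\in X}\psi(\hat v(x)).
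\]
Jensen's inequality gives $\Ex\psi(\hat v(x))\le\psi(v_j(x))$. Also $\psi(v^*)/\eta_h^2\ge1$, so rounding up the batch size costs only a constant factor. The expected number of votes collected for this run in Round 2 is therefore $\OO(\eta_h^{-2}B_{j,h,b})$, where
\[
B_{j,h,b}=\psi(\sqrt{\eta_h})+\sum_{x\in X_{j,h,b}}\psi(v_j(x)).
\]
Fix $j$ and $b$, and sum over $h\le L$. The first terms sum to $\OO(1)$. By~\eqref{eq:mb}, the second terms involve at most $m_b$ distinct candidates, whose shares add up to at most $1$. By concavity they sum to at most $m_b\psi(1/m_b)=\ln(em_b)$. Hence $\sum_hB_{j,h,b}=\OO(b+1)$.

Each entry of $D_{h,b}$ has law $\pi$ and needs $\OO((b+1)^6)$ runs. Moreover, $l_{h,b}\eta_h^{-2}=2000(b+1)2^{-b}4^L$ does not depend on $h$. The expected cost of Round 2 is thus
\[
\OO\Bigl(4^L\sum_b(b+1)^72^{-b}\;\Ex\sum_hB_{J,h,b}\Bigr)=\OO\Bigl(4^L\sum_b(b+1)^82^{-b}\Bigr)=\OO(\eps^{-2}).\qedhere
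\]
\end{proof}

The size of Round 2 is known before that round starts. If it exceeds $20$ times the bound of Lemma~\ref{lem:twocost}, we stop and answer arbitrarily. By Markov's inequality and Lemma~\ref{lem:correct}, the success probability is still at least $0.91$. Lemma~\ref{lem:reduction} then gives the following.

\begin{theorem}\label{thm:two}
For the plurality rule, \SF{} and \WP{} have two-round algorithms with sample complexity $\OO(\frac1{\eps^2}\log\frac1\delta)$.
\end{theorem}

For small $\eps$ and $\delta$, a single large district with two candidates already requires $\Omega(\frac1{\eps^2}\log\frac1\delta)$ samples~\cite{BD}. So Theorem~\ref{thm:two} is optimal among algorithms with any number of rounds.

\subsection{Generalization}

For an arbitrary rule we cannot split the runs of the predictor, but a second round still removes most of the overhead.

\begin{theorem}\label{thm:twogeneral}
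Let $r$ be onto, with $\chi_r(\eta)\le A\eta^{-2}$ for all $0<\eta\le1$, and let $\ell=\min\{m,2+\log_2\frac1\eps\}$. Then \SF{} and \WP{} have two-round algorithms with sample complexity $\OO(\frac A{\eps^2}\log^{10}\ell\cdot\log\frac1\delta)$.
\end{theorem}
\begin{proof}
Collect the pilot sample in Round 1, which costs $\OO(A4^L)$ by Lemma~\ref{lem:cost}. In Round 2, poll an entry $j$ of $D_{h,b}$ only if $X_{j,h,b}\ne\emptyset$. This does not affect the output. For fixed $j$ and $b$, at most $\min\{m_b,m,L+1\}$ levels qualify. The expected cost of Round 2 is therefore
\[
\OO\Bigl(A4^L\sum_b(b+1)^72^{-b}\min\{m_b,\ell\}\Bigr)=\OO(A4^L\log^{10}\ell),
\]
as one sees by splitting the sum at $b=\log_2\ell$. Truncate and amplify as for Theorem~\ref{thm:two}.
\end{proof}

\section{Winner Prediction for Median Rule}

Suppose that each district has a known order $x_1,\dots,x_m$ of the candidates, which may vary between districts. In a district of $n$ voters, let $F(q)$ be the number of voters whose first choice is among $x_1,\dots,x_q$. The median rule elects $x_q$ for the least $q$ with $F(q)\ge n/2$.

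\begin{lemma}
For the median rule, $\chi_r(\eta)=\OO(\eta^{-2})$.
\end{lemma}
\begin{proof}
The prefixes of the order are nested. By Theorem~\ref{thm:vc}, $\OO(\eta^{-2})$ samples therefore estimate every $F(q)$ within $\eta n/2$ with probability at least $\frac23$. Round the estimates to integers, so that their largest error is an integer $d\le\eta n$. Return the first $x_q$ whose estimate is at least $n/2$. Then $F(q)\ge n/2-d$ and $F(q-1)<n/2+d$. If $F(q)<n/2$, moving at most $d$ votes from later candidates to $x_q$ makes it the winner. If $F(q-1)\ge n/2$, moving at most $d$ votes from earlier candidates does so. Otherwise $x_q$ already wins.
\end{proof}

With two candidates, the median rule is plurality with a fixed tie-breaking order. Theorems~\ref{thm:general} and~\ref{thm:lower} now give the following.

\begin{corollary}\label{cor:median}
For the median rule with known orders, \SF{} and \WP{} have one-round algorithms with sample complexity $\OO(\frac1{\eps^2}\log\frac1\eps\log\frac1\delta)$. This is optimal among one-round algorithms, already for two candidates.
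\end{corollary}

\section{Conclusion and Future Work}

Given a lower bound on the margin of victory, we have determined the sample complexity of district-based plurality elections for every number of rounds. We have also reduced the problem for any onto rule to single-district prediction. Two questions remain. The first is whether the factor $\log^{10}\ell$ in Theorem~\ref{thm:twogeneral} can be removed for every rule, perhaps with more rounds. The second concerns districts that carry different numbers of seats, where the rounding step of Lemma~\ref{lem:room} no longer applies.

\end{document}
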